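# The price of invariance in testing the effects of high-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many observations are needed to detect that $p$ covariates affect the mean of a response with bounded conditional second moment. Under the alternative, the response has covariance at least $\rho$ with an additive predictor whose variance and summed componentwise variances are at most one. No regression model is assumed. For small $\rho$, decaying at most polynomially in $p$, the minimax sample size is $p^{a+o(1)}/\rho^2$. With weakly dependent covariates, $a=1/2$ for linear predictors and comparable covariate variances, $a=3/4$ for linear predictors and unknown variances, and $a=5/6$ for sums of monotone functions. With arbitrary dependence, the exponents become $2/3$, $4/5$ and $6/7$. It follows that, in the worst case, scale invariance and rank invariance each cost a power of the dimension. The upper bounds come from explicit tests with finite-sample level. One of them is a rank test that needs $O(p^{6/7}/\rho^2)$ observations with no condition on the covariate distribution.

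**Key words:** Conditional mean independence; high dimension; minimax testing; rank test; scale invariance.

## 1 Introduction

Before regressing a response $Y$ on covariates $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$, one asks whether there is anything to fit. This leads to the hypothesis

$$H_0:\ E(Y\mid \mathbf x)=E(Y)\quad\text{almost surely}.\tag{1.1}$$

In genomic applications $p$ exceeds the sample size. The covariates have very different scales, some are nonzero in only a few subjects, and they may be strongly dependent.

Several tests address this setting. Zhong and Chen (2011) aggregated squared marginal covariances, and Zhang et al. (2018) aggregated marginal martingale difference divergences. Neither statistic is scale-invariant. Li et al. (2023) aggregated cumulative covariances, which use only the ranks of the covariates and require no covariate moments. In linear models with independent Gaussian covariates, their efficiency relative to Zhong and Chen (2011) is 0.872 for equal variances and can diverge for unequal ones.

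This suggests that invariance is nearly free, as in the classical theory of Hodges and Lehmann (1956). However, the comparison concerns particular tests at Gaussian designs, and the null limits of all three tests require weak dependence. Two questions remain. How much must an invariant test lose when the marginal distributions are unrestricted? Can one test with far fewer than $p$ observations when the dependence is unrestricted as well?

Existing minimax results give partial answers. Dense linear signals in independent Gaussian designs require a sample of order $p^{1/2}$ (Ingster et al., 2010). Kong and Valiant (2018) obtained this order without a regression model, assuming known covariance and bounded fourth moments. They also obtained sublinear sample sizes for linear models with unknown covariance of bounded spectral norm. Canonne et al. (2016) showed that comparing two unknown products of $p$ Bernoulli laws takes order $p^{3/4}$ observations. For two-sample discrepancies over $k$ disjoint boxes, the exponent of $k$ is $4/5$ on the line (Diakonikolas et al., 2015) and $6/7$ in any higher fixed dimension (Diakonikolas et al., 2023). The last two results do not cover diverging dimension.

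We answer both questions for the alternatives defined in Section 2.1. For small signal strength $\rho$, decaying at most polynomially in $p$, the minimax sample size is $\rho^{-2}$ times the entry in Table 1.

**Table 1.** Orders of the minimax sample size, apart from the factor $\rho^{-2}$.

| Predictor | Weak dependence | Arbitrary dependence |
|---|---|---|
| Linear, comparable covariate variances | $p^{1/2}$ | $p^{2/3}$ |
| Linear, unknown covariate variances | $p^{3/4}$ | $p^{4/5+o(1)}$ |
| Sum of monotone functions | $p^{5/6}$ | $p^{6/7+o(1)}$ |

The entry $p^{1/2}$ is classical, and the lower bound $p^{3/4}$ is essentially that of Canonne et al. (2016). To our knowledge, the other four entries are new, as is the upper bound $p^{3/4}$ for unrestricted marginals. The main consequences are as follows.

- A rank test with finite-sample level detects these alternatives from $O(p^{6/7}/\rho^2)$ observations, whatever the covariate distribution. No test has a smaller exponent.
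- On the alternatives of the first row alone, the three rows give the sample sizes of the best test, the best scale-invariant test and the best rank test. Hence no dimension-free efficiency bound of Hodges–Lehmann type holds over this class.
- For exactly uncorrelated covariates, $O(p^{1/2}/\rho^2)$ observations suffice if the variances are known. If they are unknown, $p^{4/5+o(1)}/\rho^2$ are needed.

Section 2 constructs the tests, Section 3 establishes their optimality, and Section 4 discusses limitations. All proofs are in the supplement. Throughout, $c$ and $C$ are positive absolute constants unless stated otherwise.

## 2 A New Test Procedure

### 2.1 The hypotheses

Every law $P$ of $(\mathbf x,Y)$ considered below satisfies the following condition.

**Assumption 1.** $E[\{Y-E(Y)\}^2\mid\mathbf x]\le1$ almost surely.

Any known bound reduces to this one by rescaling $Y$. Heteroscedastic errors and binary responses are allowed.

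Under the alternative there is an unknown predictor $f=\sum_{s=1}^pf_s(X_s)$ such that

$$\operatorname{cov}(Y,f)\ge\rho,\qquad \operatorname{var}(f)\le1,\qquad\sum_{s=1}^p\operatorname{var}\{f_s(X_s)\}\le1.\tag{2.1}$$

We distinguish three nested classes of such laws.

- $\mathcal P_1(\rho)$: every $f_s$ is linear, and $1\le\operatorname{var}(X_s)\le4$ for all $s$.
- $\mathcal P_2(\rho)$: every $f_s$ is linear.
- $\mathcal P_3(\rho)$: every $f_s$ is monotone, in a direction that may depend on $s$.

The last inequality in (2.1) limits cancellation among the components. Without some such restriction, order $p$ observations are necessary (Kong and Valiant, 2018). A linear model satisfies (2.1) with $\rho^2=\lambda_0\operatorname{var}(\mathbf x^{\mathrm T}\boldsymbol\beta)$, where $\lambda_0$ is the smallest eigenvalue of the correlation matrix of its active covariates.

We measure dependence by $\kappa(P)$, the least $\kappa\ge1$ such that

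$$\operatorname{var}\Big\{\sum_sg_s(X_s)\Big\}\le\kappa\sum_s\operatorname{var}\{g_s(X_s)\}$$

for all square-integrable $g_s$. For $m$-dependent covariates, $\kappa(P)\le2m+1$. Every law has $\kappa(P)\le p$.

### 2.2 Three marginal kernels

Split $6n$ observations into pilot samples $\mathcal D_1,\mathcal D_2$ of size $n$ and samples $\mathcal D_3,\mathcal D_4$ of $n$ pairs each. Let $\mathbf x_0$ be the first covariate vector in $\mathcal D_2$. For values $x,x'$ of the $s$-th covariate, put $z=x-X_{0s}$ and $z'=x'-X_{0s}$. We use one kernel for each class $\mathcal P_r$.

For $r=1$, let $K_s(x,x')=zz'$.

For $r=2$, let

$$K_s(x,x')=\frac{nzz'}{\max(\tau_s^2,z^2,z'^2)},\qquad \tau_s^2=\sum_{i\in\mathcal D_1}(X_{is}-X_{0s})^2,$$

with $0/0=0$. This kernel is invariant under changes of location and scale.

For $r=3$, break ties at random, independently across covariates. The values of the $s$-th covariate in $\mathcal D_1$ cut the line into left-open, right-closed *cells*, numbered $1,\ldots,n+1$. The values in $\mathcal D_2$ cut these into *subcells*. Let $j,j'$ be the cell numbers of $x,x'$. With $\ell=\log n$ and $\omega(j)=n/\min(j^2,\ell j)$, define

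$$K_s^{\uparrow}(x,x')=\omega(j)I(x,x'\text{ share a subcell})+\frac n{\ell^2}\sum_{\mathcal I}\frac{I(j\in\mathcal I,\ j'\in\mathcal I)}{\max\mathcal I}.$$

The sum runs over the dyadic blocks $\mathcal I=\{(a-1)2^b+1,\ldots,a2^b\}$ contained in $\{1,\ldots,n+1\}$. Define $K_s^\downarrow$ in the same way for the reversed order, and put $K_s=K_s^\uparrow+K_s^\downarrow$. This kernel depends only on ranks. It measures the increments, at all scales, of the process $t\mapsto\operatorname{cov}\{Y,I(X_s\le t)\}$ that underlies the cumulative covariance.

### 2.3 The test statistic

Each kernel is positive semidefinite. Write $K_s(x,x')=\langle\phi_s(x),\phi_s(x')\rangle$ and $\phi=(\phi_1,\ldots,\phi_p)$. For a large absolute constant $C_0$, put

$$R=C_0p/\rho^2,\qquad\Omega=\{\mathbf x:\|\phi(\mathbf x)\|^2\le R\}.$$

For each pair of observations define

$$Z=(Y-Y')/2,\qquad\psi=\{\phi(\mathbf x)-\phi(\mathbf x')\}I(\mathbf x\in\Omega,\ \mathbf x'\in\Omega).$$

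We aggregate the covariates through the ridge operator

$$M=\Big(\mathrm{Id}+\frac1{4R}\sum_{i\in\mathcal D_3}\psi_i\otimes\psi_i\Big)^{-1}.$$

For pairs $i,j$ in $\mathcal D_4$, let $A_{ij}=\langle\psi_i,M\psi_j\rangle$. The test rejects $H_0$ when

$$T_n=\sum_{i\ne j}Z_iZ_jA_{ij}>\Big(\frac2\alpha\sum_{i\ne j}A_{ij}^2\Big)^{1/2}.\tag{2.2}$$

By the Woodbury identity, this requires only kernel evaluations and one $n\times n$ matrix inversion. Regularized kernel statistics of this general form appear in Hagrass et al. (2024). The kernels above and the guarantees below are specific to the present problem.

### 2.4 Size and power

**Theorem 1.** *Under $H_0$ and Assumption 1, the test (2.2) rejects with probability at most $\alpha$, for every $n\ge2$, every $p$ and every covariate distribution.*

**Theorem 2.** *There are absolute constants $C_0,C_1$ with the following property. Let $r\in\{1,2,3\}$, $0<\rho\le1$ and $L=p/(n\rho^2)$. Suppose that $L\ge1$, and also that $L\ge\log^5n$ if $r=3$. If $P\in\mathcal P_r(\rho)$, $\kappa(P)\le\kappa$ and*

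$$C_1L^{2r}\min(\kappa,L)\le p,\tag{2.3}$$

*then the test (2.2), with the $r$-th kernel and $\alpha=0.05$, has power at least $0.95$.*

Because of the minimum in (2.3), dependence beyond the level $\kappa\asymp p^{1/(2r+1)}$ does not increase the sufficient sample size.

## 3 Minimax Relative Efficiency

### 3.1 The minimax sample size

Let $n_r^*(p,\rho,\kappa)$ be the least sample size at which some test, possibly randomized, has level $0.05$ under $H_0$ and power at least $0.95$ at every $P\in\mathcal P_r(\rho)$ with $\kappa(P)\le\kappa$. The choice $\kappa=p$ leaves the dependence unrestricted.

**Theorem 3.** *Let $p\to\infty$ and $p^{-A}\le\rho\le10^{-3}$ for a fixed $A>0$. Let $r\in\{1,2,3\}$.*

*(a) For every fixed $\kappa\ge2$,*

$$n_r^*(p,\rho,\kappa)\asymp p^{1-1/(2r)}/\rho^2.$$

*(b) For every $\gamma>0$ and all large $p$,*

$$p^{2r/(2r+1)-\gamma}/\rho^2\le n_r^*(p,\rho,p)\le Cp^{2r/(2r+1)}/\rho^2.$$

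*For $r=1$, the lower bound in (b) improves to $cp^{2/3}/\rho^2$. All the lower bounds hold even if $Y$ is binary and the null hypothesis is independence of $Y$ and $\mathbf x$.*

The exponents have a simple heuristic explanation. Fix $\rho$, and let each covariate be informative only on a region of probability $1/p$. If the region is known, one observation in it carries information. With an unknown scale two are needed, and with an unknown monotone transformation three are needed. There are about $n^r/p^{r-1}$ such coincidences. They compete with noise of order $p^{1/2}$ under weak dependence and of order $p/n^{1/2}$ under arbitrary dependence.

For comparison, consider the least favorable laws in (a) with $r=3$ and fixed $\rho$. Each active covariate has cumulative covariance of order $p^{-3}$. The signal-to-noise ratio in Li et al. (2023, Section 2.6) is then of order $np^{-5/2}$, whereas the test (2.2) succeeds with $n\asymp p^{5/6}$.

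### 3.2 Invariant tests

A test is *scale-invariant* if its rejection probability is unchanged when each covariate is multiplied by its own positive constant. It is a *rank test* if this probability depends only on the responses and the coordinatewise orderings of the covariates.

**Corollary 1.** *In the setting of Theorem 3, consider only the alternatives $\mathcal P_1(\rho)$. The minimax sample size among scale-invariant tests obeys the bounds in (a) and (b) for $r=2$. Among rank tests it obeys those for $r=3$.*

Thus, under weak dependence, the best scale-invariant and rank tests have minimax efficiencies of order $p^{-1/4}$ and $p^{-1/3}$. Under arbitrary dependence the efficiencies are $p^{-2/15+o(1)}$ and $p^{-4/21+o(1)}$.

### 3.3 Uncorrelated covariates with heterogeneous variances

Li et al. (2023) made their efficiency comparison at diagonal covariance matrices. We keep that structure and drop normality and the linear model.

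**Corollary 2.** *In the setting of Theorem 3, consider the alternatives with $\operatorname{cov}(\mathbf x)=\operatorname{diag}(d_1,\ldots,d_p)$, $0<d_s<\infty$, and*

$$\sum_s\operatorname{cov}^2(Y,X_s)/d_s\ge\rho^2.$$

*If the $d_s$ are known, $Cp^{1/2}/\rho^2$ observations suffice. If they are unknown, the minimax sample size is $p^{4/5+o(1)}/\rho^2$.*

No data-driven standardization can therefore match standardization by the true variances uniformly over this class.

## 4 Discussion

These are worst-case results. The least favorable laws for $r=2,3$ place the signal on rare covariate values, and their regression functions need not be additive. They do not contradict the high efficiency of rank tests in Gaussian linear models. They show that this efficiency depends on distributional assumptions, and they quantify the cost of removing those assumptions.

Some questions remain open. Two entries of Table 1 contain a factor $p^{o(1)}$, and we have not matched the upper bound for slowly diverging $\kappa$. Our tests split the sample, use a conservative critical value, and take the target $\rho$ as an input. We have not optimized their constants or studied them numerically.

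## REFERENCE

Canonne, C.L., Diakonikolas, I., Kane, D.M., and Stewart, A. (2016). "Testing Bayesian networks." arXiv:1612.03156.

Diakonikolas, I., Kane, D.M., and Liu, S. (2023). "Testing closeness of multivariate distributions via Ramsey theory." arXiv:2311.13154.

Diakonikolas, I., Kane, D.M., and Nikishkin, V. (2015). "Optimal algorithms and lower bounds for testing closeness of structured distributions." arXiv:1508.05538.

Graham, R.L., Rothschild, B.L., and Spencer, J.H. (1990). *Ramsey Theory*, 2nd ed. New York: Wiley.

Hagrass, O., Sriperumbudur, B.K., and Li, B. (2024). "Spectral regularized kernel two-sample tests." *The Annals of Statistics*, **52**, 1076–1101.

Hodges, J.L. and Lehmann, E.L. (1956). "The efficiency of some nonparametric competitors of the t-test." *The Annals of Mathematical Statistics*, **27**, 324–335.

Ingster, Y.I., Tsybakov, A.B., and Verzelen, N. (2010). "Detection boundary in sparse regression." *Electronic Journal of Statistics*, **4**, 1476–1526.

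Kong, W. and Valiant, G. (2018). "Estimating learnability in the sublinear data regime." arXiv:1805.01626.

Li, R., Xu, K., Zhou, Y., and Zhu, L. (2023). "Testing the effects of high-dimensional covariates via aggregating cumulative covariances." *Journal of the American Statistical Association*, **118**, 2184–2194.

Mourtada, J. and Rosasco, L. (2022). "An elementary analysis of ridge regression with random design." *Comptes Rendus Mathématique*, **360**, 1055–1063.

Wu, Y. and Yang, P. (2016). "Minimax rates of entropy estimation on large alphabets via best polynomial approximation." *IEEE Transactions on Information Theory*, **62**, 3702–3720.

Zhang, X., Yao, S., and Shao, X. (2018). "Conditional mean and quantile dependence testing in high dimension." *The Annals of Statistics*, **46**, 219–246.

Zhong, P.S. and Chen, S.X. (2011). "Tests for high-dimensional regression coefficients with factorial designs." *Journal of the American Statistical Association*, **106**, 260–274.

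---

# Supplement

## S.1. Proof of Theorem 1

Condition on all covariates and tie-breaking variables. The $A_{ij}$ are then fixed, and the $Z_i$ are independent with second moments at most one. Under $H_0$ they have mean zero. Hence $T_n$ has mean zero and variance at most $2\sum_{i\ne j}A_{ij}^2$. Chebyshev's inequality gives the result. □

## S.2. Lemma 1 and Its Proof

Let $E_*$ denote expectation over new observations, given the pilot samples. Let $\Sigma_s$ be the covariance operator of $\phi_s(X_s)$ under $E_*$. Put $m=E(Y\mid\mathbf x)-E(Y)$, so that $|m|\le1$. With $\zeta=1-E_*(I_\Omega)$, define

$$w=I_\Omega\{(1-\zeta)m-E_*(mI_\Omega)\}.$$

Since $|E_*(mI_\Omega)|\le\zeta$, we have $|w|\le1$, $E_*(w)=0$ and $E_*(w-m)^2\le5\zeta$. If $g=\langle b,\phi\rangle+\text{constant}$, expanding the products gives

$$E_*(Z\langle b,\psi\rangle)=E_*(wg),\qquad E_*\langle b,\psi\rangle^2\le2E_*(g^2I_\Omega).\tag{S.1}$$

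**Lemma 1.** *Under the conditions of Theorem 2, the following statements hold.*

*(a) $E\|\phi_s(X_s)\|^2\le C$ and $E\{(\operatorname{tr}\Sigma_s)^2\}\le C$, where $C$ does not depend on $C_0$.*

*(b) With probability at least $0.99$ over the pilot samples, there is $g=\langle b,\phi\rangle+\text{constant}$ such that*

$$E_*(wg)\ge\rho/4,\qquad\|b\|^2\le CL^{r-1},\qquad E_*(g^2I_\Omega)\le CL^r.$$

**Proof.** Center $f$. Once (a) is proved, Markov's inequality gives $E(\zeta)\le C\rho^2/C_0$. Since $E(mf)\ge\rho$, we can fix $C_0$ so large that

$$E_*(wf)\ge3\rho/4\tag{S.2}$$

with probability at least $0.999$. It suffices to prove the two upper bounds in (b) in expectation.

**Case $r=1$.** Part (a) is immediate. Take $g=f$. Its coefficient vector has $\|b\|^2\le1$.

**Case $r=2$.** A feature map in $L_2(0,\infty)$ is

$$\phi_s(x)(t)=n^{1/2}z\,t^{-1}I\{t\ge\max(\tau_s^2,z^2)\}.$$

Let $\tau_{s1}^2,\tau_{s2}^2$ be two disjoint subsums of $\tau_s^2$, each with $\lfloor n/2\rfloor$ terms. Then $E_*\|\phi_s\|^2$ is at most each of

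$$W_k=2nE_*\{z^2/(\tau_{sk}^2+z^2)\},\qquad k=1,2.$$

Given $\mathbf x_0$, the $W_k$ are independent, and exchangeability gives $E(W_k\mid\mathbf x_0)\le4$. Thus $E\{(E_*\|\phi_s\|^2)^2\}\le16$, which proves (a).

Let $\beta_s$ be the slope of $f_s$ and $\sigma_s^2=\operatorname{var}(X_s)$. We need only the coordinates with $0<|\beta_s|\sigma_s<\infty$. For a large constant $C_2$, put

$$a_s=\max(\tau_s^2,\ C_2p\sigma_s^2/\rho^2),\qquad b_s(t)=\beta_sa_sn^{-1/2}t^{-1}I(t\ge a_s).$$

Then $\|b_s\|^2=\beta_s^2a_s/n$, so $E\|b\|^2\le2+C_2L$. With $z_s=X_s-X_{0s}$, we also have

$$\langle b_s,\phi_s\rangle=\beta_sz_s\min(1,a_s/z_s^2)=\beta_sz_s-e_s,\qquad|e_s|\le|\beta_sz_s|I(z_s^2>a_s).$$

Take $g=f-e$, where $e=\sum_se_s$. Since $E(z_s^2)=2\sigma_s^2$,

$$E|e|\le2\rho(C_2p)^{-1/2}\sum_s|\beta_s|\sigma_s\le2\rho C_2^{-1/2}.$$

For large $C_2$, this and (S.2) give the first inequality in (b). If $e_s\ne0$, then $\|\phi_s\|^2=n$. On $\Omega$, at most $R/n=C_0L$ of the $e_s$ are therefore nonzero. The Cauchy–Schwarz inequality gives $E(e^2I_\Omega)\le2C_0L$, as required.

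**Case $r=3$.** Random tie-breaking amounts to replacing each $X_s$ by its randomized probability transform $U_s$, which is uniform on $[0,1]$. The $U_s$ are independent given $\mathbf x$, and the conditional law of $U_s$ depends only on $X_s$. The conditional variance formula shows that the dependence index is still at most $\kappa$.

We have $\omega(j)\le K_s^\uparrow(x,x)\le C\omega(j)$ and $\sum_j\omega(j)\le Cn$. Each cell length has $L_2$ norm at most $2^{1/2}/n$. Minkowski's inequality now proves (a).

For (b), set $U_{p+s}=1-U_s$ and regard $K_s^\downarrow$ as $K_{p+s}^\uparrow$. Splitting each monotone component at its median gives

$$f=\text{constant}+\sum_{s=1}^{2p}\iota_sF_s(U_s).$$

Here $\iota_s=\pm1$, and $F_s(u)=\mu_s[u,1]$ for a positive measure $\mu_s$. The norms $\sigma_s=\|F_s\|_2$ satisfy $\sum_s\sigma_s^2\le2$, and monotonicity gives $F_s(t)\le\sigma_st^{-1/2}$.

Put $\delta=\rho^2/(256p)=1/(256nL)$. Condition (2.3) implies $L\le n$. Integration by parts then gives

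$$\mu_s[\delta,1]\le\sigma_s\delta^{-1/2},\qquad\int_{[\delta,1]}t^{1/2}\mu_s(dt)\le C\ell\sigma_s.\tag{S.3}$$

*Step 1: Smoothing the jumps.* Let $\mathbf y$ be an independent copy of $\mathbf u=(U_s)$. Note that $\Omega$ depends only on $\mathcal D_1$. Given $\mathcal D_1$, put $G_s(t)=P(\mathbf y\in\Omega,\ y_s\le t)$ and

$$W_{s,t}=\{\mathbf y\in\Omega:\ y_s\le t,\ G_s(y_s)>G_s(t)-\delta\}.$$

This set has probability $\min\{\delta,G_s(t)\}$. Define

$$k_s(\mathbf y)=\delta^{-1}\int_{[\delta,1]}I(\mathbf y\in W_{s,t})\mu_s(dt),\qquad\overline F_s(u)=E_{\mathbf y}\{k_s(\mathbf y)I(u\le y_s)\}.$$

For $\mathbf u\in\Omega$,

$$0\le I(u_s\le t)-\delta^{-1}P(\mathbf y\in W_{s,t},\ y_s\ge u_s)\le I(\mathbf u\in W_{s,t}).$$

Hence, on $\Omega$, the error $e_s=F_s-\overline F_s$ satisfies

$$0\le e_s\le F_s(u_s)I(u_s<\delta)+\delta k_s(\mathbf u).\tag{S.4}$$

By (S.3),

$$E_*\Big(I_\Omega\sum_se_s\Big)\le2\delta^{1/2}\sum_s\sigma_s\le\rho/4.\tag{S.5}$$

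*Step 2: A weighted second moment.* Let $j_s(t)$ be the cell number of $t$, and put $\omega_s(t)=\omega\{j_s(t)\}$. Then $\sum_s\omega_s(u_s)\le R$ on $\Omega$. Let $d_s(t)$ be one plus $n$ times the largest length of a cell meeting $[0,t]$. The function $q_s=d_s^2/\omega_s$ is nondecreasing.

The variable $j_s(t)-1$ is binomial with parameters $n$ and $t$. Also $E\{d_s(t)^4\}\le C$ for $t\le1/n$, and $E\{d_s(t)^4\}\le C\ell^4$ for all $t$. Use $1/\omega(j)\le j^2/n$ when $t\le1/n$, and $1/\omega(j)\le\ell j/n$ otherwise. The Cauchy–Schwarz inequality gives

$$E\{q_s(t)\}\le C(n^{-1}+\ell^3t).$$

Put $B^2=\sum_sE_{\mathbf y}\{k_s(\mathbf y)^2q_s(y_s)\}$. By Minkowski's inequality, the square root of its $s$-th term is at most $\delta^{-1/2}\int_{[\delta,1]}q_s^{1/2}d\mu_s$. A second application, together with (S.3), yields

$$E(B^2)\le C\delta^{-1}\{(n\delta)^{-1}+\ell^5\}\le CnL^2.\tag{S.6}$$

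On $\Omega$ we have $(\sum_se_s)^2\le R\sum_se_s^2/\omega_s$. Therefore (S.4) gives

$$E\Big\{I_\Omega\Big(\sum_se_s\Big)^2\Big\}\le2R\,E\Big\{\sum_s\sigma_s^2q_s(\delta)+\delta^2B^2\Big\}\le CL.\tag{S.7}$$

*Step 3: Sampling the thresholds.* Let $y_s^-$ be the left endpoint of the cell containing $y_s$. Define

$$\xi_{\mathbf y}(\mathbf u)=\sum_s\iota_sk_s(\mathbf y)I(y_s^-<u_s\le y_s),$$

$$g(\mathbf u)=\text{constant}+\sum_s\iota_sE_{\mathbf y}\{k_s(\mathbf y)I(u_s\le y_s^-)\}+\frac1n\sum_{\mathbf y\in\mathcal D_2}\xi_{\mathbf y}(\mathbf u).\tag{S.8}$$

Choose the constant so that the mean of $g$ over $\mathcal D_2$ is $\bar g=f-\sum_s\iota_se_s$.

The interval $(y_s^-,y_s]$ has length at most $d_s(y_s)/n$, and $\omega_s$ is constant on it. Also, $k_s$ vanishes outside $\Omega$. The weighted Cauchy–Schwarz inequality gives

$$\{E_*(w\xi_{\mathbf y})\}^2\le\frac R{n^2}\sum_sk_s(\mathbf y)^2q_s(y_s),\qquad E_*(\xi_{\mathbf y}^2I_\Omega)\le\frac Rn\sum_sk_s(\mathbf y)^2q_s(y_s).$$

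The observations in $\mathcal D_2$ are independent, so (S.6) implies

$$E\big([E_*\{w(g-\bar g)\}]^2\big)\le\frac{RE(B^2)}{n^3}\le\frac{C\rho^2L^4}p\le\frac{C\rho^2}{C_1},$$

$$E\{(g-\bar g)^2I_\Omega\}\le\frac{RE(B^2)}{n^2}\le CL^3.$$

For large $C_1$, these bounds and (S.2), (S.5) and (S.7) prove the first and third inequalities in (b).

*Step 4: The coefficient norm.* Suppose that $y_s$ lies in cell $j$. Then $I(u_s\le y_s^-)$ is a sum of at most $C\ell$ dyadic indicators with $\max\mathcal I\le j-1$. Its coefficient vector has squared norm at most $C\ell^3(j-1)/n$. Since $E\{j_s(t)-1\}=nt$, Minkowski's inequality and (S.3) bound the expected squared coefficient norm of the first sum in (S.8) by $C\ell^5$.

The second sum is constant on subcells in each coordinate. Consider a cell containing $N_0$ points of $\mathcal D_2$. The contribution of these points is nonzero on at most $N_0$ subcells. On each, its square is at most $n^{-2}N_0\sum k_s(\mathbf y)^2$, where the sum is over these points. The squared coefficient is this value divided by $\omega_s$. Given one of the points $\mathbf y$, we have $E(N_0^2)\le2d_s(y_s)^2$. The expected squared coefficient norm is thus at most $2E(B^2)/n\le CL^2$. □

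## S.3. Proof of Theorem 2

Put $\Psi=E_*(\psi\otimes\psi)$, $\mathbf c=E_*(Z\psi)$ and

$$\vartheta=\langle\mathbf c,M\mathbf c\rangle,\qquad V=\operatorname{tr}(M\Psi M\Psi).$$

Given $\mathcal D_1,\mathcal D_2,\mathcal D_3$, we have $E(A_{12}^2)=V$ and $E(T_n)=n(n-1)\vartheta$. Moreover, $\langle M\mathbf c,\Psi M\mathbf c\rangle\le\vartheta V^{1/2}$. Hoeffding's variance formula gives

$$\operatorname{var}(T_n)\le4n^3\vartheta V^{1/2}+2n^2V.$$

By the inequalities of Chebyshev and Markov, the conditional power is at least $0.98$ once $n\vartheta/V^{1/2}$ exceeds a large absolute constant.

*Step 1: Two bounds on $V$.* Let $\Sigma$ be the covariance operator of $\phi$. Then $\Psi\preceq2\Sigma$ and $\Sigma\preceq\kappa\bigoplus_s\Sigma_s$. Hence

$$V\le4\operatorname{tr}(\Sigma^2)\le4\kappa\sum_s\operatorname{tr}(\Sigma_s^2),\tag{S.9}$$

and Lemma 1(a) gives $E(V)\le C\kappa p$.

The second bound uses exchangeability, in the spirit of Mourtada and Rosasco (2022). Add two independent copies $\psi_{n+1},\psi_{n+2}$ to those from $\mathcal D_3$. Put

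$$\Gamma=\sum_{i\le n+2}\psi_i\otimes\psi_i,\qquad M'=\{\mathrm{Id}+\Gamma/(4R)\}^{-1}.$$

Let $G$ be the $2\times2$ Gram matrix of the new copies with respect to $M/(4R)$. Its diagonal entries are at most one. By the Woodbury identity, their Gram matrix with respect to $M'/(4R)$ is $G(\mathrm{Id}+G)^{-1}$. The off-diagonal entry of this matrix is $G_{12}/\det(\mathrm{Id}+G)$, and the determinant is at most four. Furthermore,

$$\sum_{i,j\le n+2}\langle\psi_i,M'\psi_j\rangle^2=\operatorname{tr}\{(\Gamma M')^2\}\le4R\operatorname{tr}(\Gamma).$$

Exchangeability now gives $E(V)\le64R\,E(\operatorname{tr}\Psi)/n\le CpL$. Thus $V\le Cp\min(\kappa,L)$ with probability at least $0.99$.

*Step 2: A bound on $\vartheta$.* Take $b$ from Lemma 1(b). By (S.1), the mean of $\langle b,M^{-1}b\rangle$ over $\mathcal D_3$ is at most

$$\|b\|^2+\frac n{2R}E_*(g^2I_\Omega)\le CL^{r-1}.$$

Hence, with probability at least $0.98$,

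$$\vartheta\ge\frac{\langle b,\mathbf c\rangle^2}{\langle b,M^{-1}b\rangle}\ge\frac{c\rho^2}{L^{r-1}}.$$

With probability at least $0.97$, we conclude that

$$n^2\vartheta^2/V\ge cp/\{L^{2r}\min(\kappa,L)\}\ge cC_1.$$

Taking $C_1$ large completes the proof. □

The upper bounds in Theorem 3 follow by taking

$$n=\big\lceil C\rho^{-2}\min\{\kappa^{1/(2r)}p^{1-1/(2r)},\ p^{2r/(2r+1)}\}\big\rceil.$$

Then (2.3) holds, and $L\ge cp^{1/7}\ge\log^5n$ for large $p$.

## S.4. Preliminaries for the Lower Bounds

From now on $Y\in\{0,1\}$, so Assumption 1 holds. Put $\widetilde Y=2Y-1$. The arguments apply to every $\rho\le1/400$.

**Masked priors.** Call a prior on $P$ *masked at $n$* if the mixture law of $n$ observations is within total variation $0.1$ of a law with the following property: the responses are independent fair coins, independent of the covariate data. Replacing each $P$ by $P_{\mathbf x}\otimes\text{Bernoulli}(1/2)$ then gives a null mixture within distance $0.2$. Every test of level $0.05$ has average power at most $0.25$. If the alternative class has prior probability at least $0.9$, its minimax sample size therefore exceeds $n$.

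**Reduction to ranks.** For $r=3$, our covariates lie in $[0,1]^p$, and each $f_s$ is a step function with a fixed jump point. It suffices to prove masking for the responses and the coordinatewise orderings, ties included. The argument follows Diakonikolas et al. (2015).

We use the product Ramsey theorem (Graham et al., 1990). It states that, for every finite coloring of the $p$-tuples of $n$-element subsets of $\mathbb N$, there are arbitrarily large finite sets $B_1,\ldots,B_p$ such that all tuples of $n$-element subsets of $B_1,\ldots,B_p$ have one color.

Given a test, color a tuple by its table of rejection probabilities, rounded to within $0.01$, over all responses and orderings. An ordering with $k$ distinct values is realized by the $k$ smallest elements of the subset. Discard the $n$ largest elements of each $B_s$. On the remaining grid, the test is within $0.01$ of a rank test.

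Now partition $[0,1]$ finely, with the jump point as an endpoint, and map the intervals increasingly into this grid. This map preserves (2.1) and independence, and it does not increase $\kappa(P)$. It changes the sample orderings with arbitrarily small probability. The reduction follows.

**Dilution.** Suppose that a prior is masked at $n\to\infty$, with distance at most $0.05$. Suppose also that all $f_s$ vanish at a fixed point $\mathbf x^\circ$ and that, with prior probability at least $0.95$,

$$E(\widetilde Yf)\ge0.11,\quad|E(\widetilde Y)|\le10^{-4},\quad E(f^2)\le400,\quad\sum_sE(f_s^2)\le400.\tag{S.10}$$

Put $\eta=(400\rho)^2$. Draw from $P$ with probability $\eta$, and otherwise return $\mathbf x^\circ$ with a fair response. Under the new law $\operatorname{cov}(Y,f)\ge\eta/20$, so $f/(20\eta^{1/2})$ satisfies (2.1). With probability tending to one, a sample of size $\lfloor n/(2\eta)\rfloor$ uses at most $n$ draws from $P$. The new prior is therefore masked at that size. For $r=3$ we take $\mathbf x^\circ=(1,\ldots,1)$, so the argument also applies to orderings.

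**One column of the data.** For $r=2,3$, let

$$h_v=I_{[0,v/2]}-I_{(v/2,v]}.$$

Each covariate has a latent value $u\in[0,1]$ and a random *width* $v\le1/n$. The covariate equals $h_v(u)$ if $r=2$, and $u$ if $r=3$. For $N$ latent values, the *observed column* is $(h_v(u_a))_{a\le N}$ if $r=2$, and the ordering of the $u_a$ if $r=3$.

With probability at least $1/3$, a column is a *background* column. It then has width $1/n$ and independent uniform latent values. Hiding rare covariates among such columns is the device of Canonne et al. (2016).

Let $Q$ be the law of an observed column when all latent values are independent and uniform, whatever the width. For an array $z=(z_{ab})_{a<b}$, consider the signed measure

$$\sum_{a<b}z_{ab}h_v(u_a)h_v(u_b)\,du.$$

Let $\mathcal A_vz$ be the $Q$-density of its image under the observation map at width $v$. Arrays carry the Euclidean norm and densities the $L_2(Q)$ norm. For a vector $y$, write $y^{[2]}=(y_ay_b)_{a<b}$.

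**Lemma 2.** *Let $2\le n\le N\le4n$ and $r\in\{2,3\}$.*

*(a) $\mathcal A_v=\sum_{i\ge r}(nv)^i\mathcal C_i$ for operators with $\|\mathcal C_i\|\le C/n$.*

*(b) If $nv\le1/4$ and $S\subset\{1,\ldots,N\}$, the image of*

$$\Big[\frac12\sum_{\theta=\pm1}\prod_{a\in S}\{1+\theta h_v(u_a)\}-1-\sum_{a<b;\ a,b\in S}h_v(u_a)h_v(u_b)\Big]du$$

*has $Q$-density bounded in absolute value by $C(nv)^4$.*

*(c) A column law with background probability at least $1/3$ has $Q$-density at least $c$.*

**Proof.** Let $b_k(v)=\binom Nkv^k(1-v)^{N-k}$ and $\beta_k=\binom Nkn^{-k}\le4^k/k!$. We condition on the number $k$ of latent values in $[0,v]$. This gives $\mathcal A_v=\sum_kb_k(v)\mathcal R_k$, with operators $\mathcal R_k$ that do not depend on $v$.

For $r=2$, let $q_k$ be the $Q$-probability of $k$ nonzero entries. The background columns ensure that $c\beta_k\le q_k\le\beta_k$. We have

$$\mathcal R_kz(x)=q_k^{-1}I(x\text{ has }k\text{ nonzero entries})\sum_{a<b}z_{ab}x_ax_b.$$

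Thus $\mathcal R_k=0$ for $k<2$. Orthogonality of the signs gives $\|\mathcal R_k\|\le Ck/(n\beta_k^{1/2})$.

For $r=3$, the ordering $\sigma$ is independent of the order statistics. Hence

$$\mathcal R_kz(\sigma)=\sum_{i<j\le k}E\{h_1(V_{(i)})h_1(V_{(j)})\}\,z_{\sigma(i)\sigma(j)},$$

where $V_1,\ldots,V_k$ are independent uniforms and $z$ is extended symmetrically. For $k=2$, the expectation equals $E\{h_1(V_1)h_1(V_2)\}=0$. Thus $\mathcal R_k=0$ for $k<3$, and $\|\mathcal R_k\|\le Ck^2/n$.

In both cases $\mathcal A_v$ is a polynomial in $v$ that vanishes to order $r$ at zero. On the complex disc $|v|\le1/n$ we have $|b_k(v)|\le e^4\beta_k$, so $\|\mathcal A_v\|\le C/n$. Cauchy's estimates prove (a).

The bracket in (b) is bounded by $2^kI(k\ge4)$, and $b_k(v)\le\beta_k(nv)^k$. The density is therefore at most $\sup_{k\ge4}2^kb_k(v)/q_k$ for $r=2$, and at most $\sum_{k\ge4}2^kb_k(v)$ for $r=3$. Both are at most $C(nv)^4$.

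Part (c) is immediate for $r=3$. For $r=2$ it follows from $b_k(1/n)\ge c\beta_k\ge cq_k$. □

Below, some covariates are *active*. They have a common width $v_0$ and independent fair signs $\theta_s$. Up to normalization, the predictor is

$$f=\sum_{s\text{ active}}\theta_sg_0(u_s),\tag{S.11}$$

where $g_0=h_{v_0}$ if $r=2$, and $g_0=2I_{[0,v_0/2]}$ if $r=3$. Its components are linear for $r=2$ and monotone for $r=3$. In both cases $\int g_0h_{v_0}=v_0$.

## S.5. Proof of the Lower Bounds in Theorem 3(a)

Let $Y$ be fair and let the covariates be independent given $Y$. The conditional variance formula and the Cauchy–Schwarz inequality give

$$\kappa(P)\le1+\sum_sE\{E(\widetilde Y\mid X_s)^2\}.\tag{S.12}$$

**Case $r=1$.** Take $X_s=\theta_sb\widetilde Y+\varepsilon_s$, with $b=3\rho p^{-1/2}$, independent fair signs $\theta_s$ and standard normal errors. The predictor $(2p)^{-1/2}\sum_s\theta_sX_s$ satisfies (2.1). Since $|E(\widetilde Y\mid X_s)|\le b|X_s|$, (S.12) gives $\kappa(P)\le2$. Given the responses, the chi-square divergence from pure noise is $\cosh^p(nb^2)-1$. The prior is thus masked for $n\le cp^{1/2}/\rho^2$.

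**Cases $r=2,3$.** Make each covariate active with probability $1/3$, and background otherwise. Put $v_0=512\rho^2/p$. An active latent value is uniform if $Y=0$, and has density $1+\theta_sh_{v_0}$ if $Y=1$. By (S.12), $\kappa(P)\le1+pv_0\le2$.

With $k$ active covariates, (S.11) satisfies

$$\operatorname{cov}(Y,f)=kv_0/4,\qquad\sum_s\operatorname{var}(f_s)\le4kv_0,\qquad\operatorname{var}(f)\le8kv_0.$$

After normalization, (2.1) holds whenever $k\ge p/4$. This event has probability tending to one.

Given the responses, the observed columns are independent. By Lemma 2 with $N=n$ and $S=\{a:Y_a=1\}$, their common density is within $C(nv_0)^r$ of one. The chi-square divergence is at most $\{1+C(nv_0)^{2r}\}^p-1$. The prior is masked for $n=\lfloor cp^{1-1/(2r)}/\rho^2\rfloor$. □

## S.6. Proof of the Lower Bounds in Theorem 3(b)

By dilution, it suffices to construct masked priors that satisfy (S.10).

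**Case $r=1$.** Let $n=\lfloor cp^{2/3}\rfloor$ and

$$X_s=\beta_s\widetilde Y+\mathbf a_s^{\mathrm T}\mathbf F,$$

where $Y$ is fair and $\mathbf F\sim N(0,\mathrm{Id}_{2n})$ is independent of $Y$. Draw $\beta_s\sim N(0,1/p)$ and $\mathbf a_s\sim N(0,\mathrm{Id}_{2n}/n)$ independently. In prior probability, the variances of the $X_s$ tend uniformly to two. For $f=\sum_s\beta_sX_s$, the quantities $E(\widetilde Yf)$, $E(f^2)$ and $\sum_sE(f_s^2)$ tend to $1$, $3$ and $2$. Thus (S.10) holds.

Given the responses and the factors, the columns are independent centered normal vectors with covariance

$$\{W+(n/p)\widetilde{\mathbf y}\widetilde{\mathbf y}^{\mathrm T}\}/n.$$

Here $W$ is an $n\times n$ Wishart matrix with $2n$ degrees of freedom. After a rotation, the second term adds $n^2/p$ to $W_{11}$. The Schur complement in that position is $\chi^2_{n+1}$ and is independent of the other entries. Its density is unimodal with maximum at most $Cn^{-1/2}$. Dropping the second term therefore changes the law by at most $Cn^{3/2}/p\le0.05$ in total variation.

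Now dilute with $\mathbf x^\circ=0$, and multiply the covariates by $\eta^{-1/2}$ to restore their variances.

**Cases $r=2,3$.** We add a small subpopulation of mutually dependent atoms. Their dependence cancels the leading effect of the active columns on pairs of distinct observations. The cancellation is a finite-difference form of moment matching; compare Wu and Yang (2016).

Fix $0<\gamma\le0.1$ and put

$$n=\lfloor p^{2r/(2r+1)-\gamma}\rfloor,\qquad\epsilon=n/p,\qquad\Delta=n\epsilon^{2r},\qquad\lambda=\Delta^{1/(4r)}.$$

Both $\Delta$ and $\lambda$ tend to zero as powers of $p$. Fix an integer $J$ with $p\lambda^J\to0$. In Steps 1–4, constants may depend on $J$. Put $v_0=1/p$ and, for $1\le j\le J$,

$$v_j=\frac{j\lambda}n,\qquad c_j=\frac{(-1)^j}{2^JJ^2j^r}\binom Jj,\qquad\pi^2=2^JJ^3\Big(\frac\epsilon\lambda\Big)^r.$$

Here $\pi>0$ denotes a small probability. These choices give

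$$n\pi^4\asymp\Delta^{1/2}\to0,\qquad n\pi\to\infty,\qquad\pi\le C\epsilon\lambda^{-r/2}.\tag{S.13}$$

Let $\pi_0\sim\pi$ solve $\pi_0e^{-\pi_0}=\pi$.

*Step 1: The prior.* Independently, each covariate is active with probability $1/3$, background with probability $1/3$, and of type $j$ with probability $1/(3J)$. Type $j$ has width $v_j$. The law of $(\mathbf u,Y)$ is the normalization of a measure $\nu$ with four components.

1. Mass $n$, with $Y=0$ and $\mathbf u$ uniform.
2. Mass $n(1-\pi)$, with $Y=1$ and independent coordinates. Active coordinates have density $1+\theta_sh_{v_0}$, and the others are uniform.
3. A Poisson$(n)$ number of *plain atoms* at independent uniform locations. Each has mass one, divided equally between the two responses.
4. An independent number $G\sim\text{Poisson}(n)$ of *coupled atoms*, each with mass $\pi_0$ and $Y=1$.

The locations of the coupled atoms are drawn independently across covariates. In an active or background coordinate they are independent uniforms. In a coordinate of type $j$ they have joint density

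$$1+c_jI(k\le J)\sum_{a<b\le G}h_{v_j}(u_a)h_{v_j}(u_b),\qquad k=\#\{a:u_a\le v_j\}.\tag{S.14}$$

This function is nonnegative because $|c_j|\le J^{-2}$. It integrates to one by symmetry between the two halves of $[0,v_j]$.

Observe a Poisson process with intensity $\nu$, in random order. With probability tending to one it has at least $n$ points, and the first $n$ form an independent sample from the normalized law. It suffices to prove masking for this process.

*Step 2: Repeated observations.* Group the observations with equal latent vectors into *clusters*. The numbers of clusters with given counts of zero and one responses are independent Poisson variables.

Components 2 and 4 together produce singletons at rate $n(1-\pi)+n\pi=n$, which matches component 1. If coupled clusters of size at least two were absent, the responses would therefore be independent fair coins given the partition. Adding those clusters gives chi-square divergence

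$$\exp\Big\{\sum_{k\ge2}\frac{(ne^{-\pi_0}\pi_0^k/k!)^2}{ne^{-1}2^{-k}/k!}\Big\}-1=O(n\pi^4)\to0.\tag{S.15}$$

The number $N$ of clusters lies in $[n,4n]$ with probability tending to one. Condition on the partition, the responses, and the set $S^*$ of singletons from components 2 and 4. We show that the $p$ observed columns of the $N$ distinct latent vectors then have law close to $Q^{\otimes p}$.

Let $T$ be the set of coupled clusters, and put $\xi_a=I(a\in T)$. By Poisson thinning, the $\xi_a$ are conditionally independent Bernoulli variables. Their means satisfy $\pi_a=\pi$ on $S^*$ and $\pi_a\le C\pi^2\le\pi$ elsewhere. Put $\boldsymbol\pi=(\pi_a)$ and $\mu=\sum_a\pi_a^2\le4n\pi^2$. Call $T$ *regular* if

$$|T|\le5n\pi,\qquad\sum_a\xi_a\pi_a\ge\mu-\mu^{1/2}.$$

By Chebyshev's inequality, $T$ is regular with probability tending to one. The event $G\le2n$ also has probability tending to one.

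*Step 3: Cancellation in one column.* Define $\mathcal B=(3J)^{-1}\sum_jc_j\mathcal A_{v_j}$. The sum $\sum_{j=1}^J(-1)^j\binom Jjj^i$ equals $-1$ for $i=0$ and vanishes for $0<i<J$. Lemma 2(a) therefore gives

$$\|\mathcal A_{v_0}\|\le\frac{C\epsilon^r}n,\qquad\|\mathcal B\|\le\frac{C\lambda^r}n,\qquad\Big\|\frac13\mathcal A_{v_0}+\pi^2\mathcal B\Big\|\le\frac{C\epsilon^r(\epsilon+\lambda^J)}n.\tag{S.16}$$

Given also $T$ and $G$, the observed columns are independent and identically distributed. With $S=S^*\setminus T$, their $Q$-density is

$$\Lambda_T=1+\tfrac13\mathcal A_{v_0}I_S^{[2]}+\mathcal B\xi^{[2]}+e.$$

The remainder $e$ has two sources. The higher-order terms of the active columns are bounded by Lemma 2(b). The other source is the removal of $I(k\le J)$ from (S.14). When $G\le2n$, this removal changes (S.14) by a function of squared $L_2$ norm at most $E\{k^4I(k>J)\}\le C\lambda^J$. Passing to the observed column is a conditional expectation and cannot increase this norm. After the removal, terms involving unobserved atoms integrate to zero. Hence $\|e\|^2\le C(\epsilon^8+\lambda^J)$.

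Put $z_T=\xi^{[2]}-\boldsymbol\pi^{[2]}$ and $\Lambda_T^0=1+\mathcal Bz_T$. The latter is a signed density with integral one, and

$$\begin{aligned}\Lambda_T-\Lambda_T^0={}&e+\tfrac13\mathcal A_{v_0}\big(I_S^{[2]}-I_{S^*}^{[2]}\big)+\big(\tfrac13\mathcal A_{v_0}+\pi^2\mathcal B\big)I_{S^*}^{[2]}\\&+\mathcal B\big(\boldsymbol\pi^{[2]}-\pi^2I_{S^*}^{[2]}\big).\end{aligned}$$

For regular $T$, the three arrays on the right have squared norms at most $Cn^2\pi$, $Cn^2$ and $Cn^2\pi^6$. By (S.13) and (S.16),

$$p\|\Lambda_T-\Lambda_T^0\|^2\le Cp(\epsilon^{2r}\pi+\epsilon^{2r+2}+\lambda^J)\le C(\Delta^{7/8}+\Delta\epsilon+p\lambda^J)\to0.$$

Lemma 2(c) gives $\Lambda_T\ge c$. By the Cauchy–Schwarz inequality,

$$\big\|\Lambda_T^{\otimes p}-(\Lambda_T^0)^{\otimes p}\big\|_1^2\le\Big\{1+\int\frac{(\Lambda_T-\Lambda_T^0)^2}{\Lambda_T}dQ\Big\}^p-1\to0.\tag{S.17}$$

The convergence is uniform over regular $T$ and $G\le2n$.

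*Step 4: Averaging over $T$.* Let $\chi$ indicate that $T$ is regular, and put $\overline\Lambda=E_T\{\chi(\Lambda_T^0)^{\otimes p}\}$. Its integral tends to one. Let $(T',\chi')$ be an independent copy of $(T,\chi)$, and put $t=p\|\mathcal B\|^2$. Then

$$\begin{aligned}\int\overline\Lambda^{\,2}dQ^{\otimes p}&=\sum_{k=0}^p\binom pk\big\|\mathcal B^{\otimes k}E(\chi z_T^{\otimes k})\big\|^2\\&\le\sum_{k\ge0}\frac{t^k}{k!}\big\|E(\chi z_T^{\otimes k})\big\|^2=E\{\chi\chi'\exp(t\langle z_T,z_{T'}\rangle)\}.\end{aligned}\tag{S.18}$$

Let $D=|T\cap T'|$, which has mean $\mu$. Expand the inner product using $2\sum_{a<b}y_ay_b=(\sum_ay_a)^2-\sum_ay_a^2$. For regular $T,T'$ this gives

$$2\langle z_T,z_{T'}\rangle\le D^2-\mu^2+4\mu^{3/2}+2\mu.$$

By Bernstein's inequality, $D$ can be coupled with a standard exponential variable $\mathcal E$ so that $(D-\mu)_+\le(2\mu\mathcal E)^{1/2}+\mathcal E$. Regularity also gives $D\le5n\pi$. Hence

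$$(D-\mu)_+^2\le(4\mu+10n\pi)\mathcal E.$$

By (S.13), $\mu+\mu^{3/2}\le Cn\pi$. It follows that $\langle z_T,z_{T'}\rangle\le Cn\pi(1+\mathcal E)$ for regular $T,T'$. Finally,

$$tn\pi\le C\lambda^{2r}\pi/\epsilon\le C\lambda^{3r/2}\to0.$$

Thus (S.18) is at most $1+o(1)$, and $\overline\Lambda\to1$ in $L_2(Q^{\otimes p})$. The reference law $Q^{\otimes p}$ depends on the conditioning only through $N$. Together with (S.15) and (S.17), this proves masking with distance tending to zero.

*Step 5: The signal.* Take $f$ from (S.11). Let $\Xi(\mathbf u)$ count the active coordinates with $u_s\le v_0$. Then $|f|\le2\Xi$ and $\sum_sf_s^2\le4\Xi$. Averaged over the prior, $\Xi$ is binomial with parameters $p$ and $1/(3p)$ in every component of $\nu$. Hence $E_P(\Xi^2)\le100$ with prior probability at least $0.99$. This gives the last two bounds in (S.10).

In prior probability, the total mass of $\nu$ is $3n\{1+o(1)\}$ and $E_P(\widetilde Y)\to0$. Plain atoms contribute nothing to $E_P(\widetilde Yf)$, and coupled atoms contribute $o(1)$. The mean of $f$ is bounded in component 1, and is larger by $1/3+o(1)$ in component 2. Thus $E_P(\widetilde Yf)\to1/9$, and (S.10) holds.

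Dilution now gives $n_r^*(p,\rho,p)\ge cn/\rho^2$. Since $\gamma$ can be arbitrarily small, the proof is complete. □

## S.7. Proofs of Corollaries 1 and 2

**Corollary 1.** The tests with $r=2$ and $r=3$ have the required invariance. This gives the upper bounds.

In the priors for $r=2$, every covariate has finite positive variance. Standardizing maps the alternatives into $\mathcal P_1(\rho)$. It changes neither $\kappa(P)$ nor the power of a scale-invariant test, so the lower bounds for $r=2$ apply.

For rank tests, use the priors for $r=3$ with signal strength $2\rho$. Replace $u_s$ by a standardized version of $\zeta u_s-g_0(u_s)$, where $\zeta>0$. This map is strictly increasing. For small $\zeta$, the resulting law lies in $\mathcal P_1(\rho)$. Again $\kappa(P)$ and the power are unchanged, so the lower bounds for $r=3$ apply. □

**Corollary 2.** These alternatives lie in $\mathcal P_2(\rho)$, which gives the upper bound for unknown variances. If the variances are known, standardize and use the kernel for $r=1$. Then $\Sigma=\mathrm{Id}$ in (S.9), so the proof of Theorem 2 applies with $\kappa$ replaced by one.

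For the lower bound, take a diluted law from Section S.6 with $r=2$, and let $\Sigma$ be its covariance matrix. For every vector $b$,

$$(b^{\mathrm T}\mathbf x)^2\le2\Xi\sum_{s\text{ active}}b_s^2X_s^2+2p\sum_{s\text{ inactive}}b_s^2.$$

Hence $\Sigma\preceq\mathbf D=\operatorname{diag}(d_s)$, where $d_s=2E(\Xi X_s^2)$ for active $s$ and $d_s=2p$ otherwise. The active $d_s$ sum to $2E(\Xi^2)\le200\eta$.

With probability $\zeta$, replace $\mathbf x$ by an independent normal vector with the same mean and with covariance $\{\mathbf D-(1-\zeta)\Sigma\}/\zeta$. The new covariance matrix is exactly $\mathbf D$. The predictor (S.11), viewed as a linear function of $\mathbf x$, now satisfies

$$\operatorname{var}(f)\le200\eta,\qquad\operatorname{cov}(Y,f)\ge(1-\zeta)\eta/20.$$

By the Cauchy–Schwarz inequality,

$$\sum_s\operatorname{cov}^2(Y,X_s)/d_s\ge2(1-\zeta)^2\rho^2,$$

which is at least $\rho^2$ for small $\zeta$. As $\zeta\to0$, the law of the sample changes by an arbitrarily small amount in total variation. The prior therefore remains masked. □
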